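# When Sparsity Lowers Regret: A Tight Analysis of Fourier Follow-the-Regularized-Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier follow-the-regularized-leader (FFTRL) trains an online kernel classifier on random Fourier features and keeps the model small with an $L_1$ penalty $\lambda$. Existing worst-case regret bounds for such learners treat the penalty as a pure cost. In this paper, we ask whether it can lower the regret, and we determine the worst-case regret as a function of $\lambda$ up to logarithmic factors. Suppose that the kernel matrix of the $T$ instances has norm at most $\Lambda$. Whatever the labels are, only a fraction $\tilde O(\Lambda T/\lambda^2)$ of the weights ever become nonzero. Against a comparator with kernel norm $R$ and Fourier $L_1$ norm $B<R/\sqrt\Lambda$, this sparsity reduces the regret from $R\sqrt T$ to $\tilde O(\Lambda^{1/4}\sqrt{BRT})$. On separable data with bounded $B$ and $\Lambda$, the classical mistake bound $R^2$ drops to $O(R)$. A matching regret lower bound holds for the Gaussian kernel and every choice of the penalty and the learning rate parameters.

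**Keywords:** Online learning · Random Fourier features · Sparsity · Regret lower bound

## 1 Introduction

Online kernel methods learn nonlinear classifiers from a stream of examples. Their guarantees are governed by the norm $R$ of the comparator in the reproducing kernel Hilbert space (RKHS). Gradient descent has regret $O(R\sqrt T)$, and the perceptron makes at most $R^2$ mistakes on separable data. These bounds become weak when the kernel is much narrower than the target function requires.

Two families of algorithms make such methods scalable. Budget algorithms, such as the Forgetron [4] and the Projectron [11], limit the number of support vectors. Fourier online gradient descent (FOGD) [9] replaces the kernel by random Fourier features [12]. Su, Zhang and Zhao [15] combined these features with $L_1$-penalized FTRL-Proximal [10] to obtain FFTRL. They observed many zero weights and, on several datasets, better accuracy than gradient descent with the exact kernel. Their theorem does not bound the number of nonzero weights, and its regret bound increases with $\lambda$.

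The standard worst-case analyses of sparse online learning [8,10,17] likewise give no improvement over gradient descent. The closest earlier work is by Steinhardt, Wager and Liang [14], who point out this gap and show that sparse iterates lower the regret in a statistical model. They assume a fixed expected loss, a sparse minimizer, strong convexity on its support, and orthogonal or irrepresentable noise features. In batch learning, $L_1$-type norms on features are known to have advantages over kernel norms [1,3,5]. None of these results describes FFTRL under arbitrary labels.

We therefore ask how the worst-case regret of FFTRL depends on its penalty. With $B$ and $\Lambda$ as in the abstract and a tuned learning rate, the answer is, up to logarithmic factors,

$$\Psi(\lambda)=\min\Big\{T,\ \ R\sqrt{\Lambda T},\ \ \lambda B+R\sqrt T\,\min\big(1,\sqrt{\Lambda T}/\lambda\big)\Big\}.\tag{1}$$

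The first two entries bound the regret of always predicting zero. When $R>B\sqrt\Lambda$, the third is smallest, up to a constant factor, at a strictly positive penalty. The upper bound needs no model for the labels, no sparse comparator and no irrepresentability. The lower bound holds for every parameter setting.

Section 2 recalls the algorithm and proves the upper bounds. Section 3 constructs the hard data sequences and discusses the results, and Sect. 4 concludes.

## 2 The Method and Its Guarantees

### 2.1 Algorithm Description

Let $k(x,x')=E_{u\sim p}\cos(u^{\mathsf T}(x-x'))$ be a shift-invariant kernel on $\mathbb R^n$. FFTRL draws independent frequencies $u_1,\dots,u_D$ from $p$ and uses the features

$$z(x)=[\sin u_1^{\mathsf T}x,\ \cos u_1^{\mathsf T}x,\ \dots,\ \sin u_D^{\mathsf T}x,\ \cos u_D^{\mathsf T}x]^{\mathsf T}.$$

In round $t$ it predicts $w_t^{\mathsf T}z_t$, where $z_t=z(x_t)$, and receives $y_t\in\{\pm1\}$. As in the experiments of [15], the loss is the hinge loss $l(s,y)=\max(0,1-ys)$. The round is an *update* if $y_tw_t^{\mathsf T}z_t<1$. Put $\chi_t=y_t$ on updates and $\chi_t=0$ otherwise, so that the subgradient is $-\chi_tz_t$.

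Given $\alpha,\beta>0$ and $\lambda\ge0$, define for each coordinate $h$

$$q_{t,h}=\sum_{s\le t}\chi_s^2z_{s,h}^2,\qquad \eta_{t,h}=\frac{\alpha}{\beta+\sqrt{q_{t,h}}},\qquad \sigma_{t,h}=\frac1{\eta_{t,h}}-\frac1{\eta_{t-1,h}}.$$

Let $S(\theta)=\operatorname{sgn}(\theta)\max(|\theta|-\lambda,0)$. Starting from $\theta_0=w_1=0$, the algorithm computes

$$\tilde\theta_{t,h}=\theta_{t-1,h}+\sigma_{t,h}w_{t,h},\qquad \theta_{t,h}=\tilde\theta_{t,h}+\chi_tz_{t,h},\qquad w_{t+1,h}=\eta_{t,h}S(\theta_{t,h}).\tag{2}$$

Here $\theta$ is the negative of the accumulator $m$ in [15]. The weight $w_{t,h}$ is either zero or has the sign of $\theta_{t-1,h}$. Hence the first step in (2) only moves $\theta$ away from zero, and

$$w_{t,h}=\eta_{t,h}S(\tilde\theta_{t,h}).\tag{3}$$

We write $\eta=\alpha/(\beta+\sqrt T)$, which is a lower bound on all the learning rates.

Let $A$ be the set of coordinates that are nonzero in at least one of $w_1,\dots,w_{T+1}$, and let $G_t=\sum_{s\le t}\chi_sz_s$. Since $\theta_{t,h}=G_{t,h}$ until weight $h$ first leaves zero,

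$$A=\{h:\ \max_{t\le T}|G_{t,h}|>\lambda\}.\tag{4}$$

For $1\le B\le R$, the comparator class $\mathcal F(B,R)$ consists of the functions

$$f(x)=E_{u\sim p}\big[a(u)\sin u^{\mathsf T}x+b(u)\cos u^{\mathsf T}x\big]$$

whose amplitude $r=\sqrt{a^2+b^2}$ satisfies $Er\le B$ and $Er^2\le R^2$. Thus $R$ bounds the RKHS norm of $f$, and $B$ bounds the $L_1$ norm of its Fourier transform. The comparators $\sum_t\alpha_t^*k(x_t,\cdot)$ of [15] have this form with $r\le\sum_t|\alpha_t^*|$. The regret is

$$\operatorname{Reg}(f)=\sum_{t=1}^T\big[l(w_t^{\mathsf T}z_t,y_t)-l(f(x_t),y_t)\big].$$

A sequence of instances is *$\Lambda$-bounded* if it is fixed before the frequencies are drawn and its kernel matrix $K=[k(x_s,x_t)]$ has spectral norm at most $\Lambda$. Necessarily $\Lambda\ge1$, and every fixed sequence is $T$-bounded. Throughout, $T\ge3$, and $c,C$ denote positive absolute constants that may change from line to line.

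### 2.2 Theoretical Analysis

We first count the nonzero weights. Part (a) below combines the classical Parseval count of large Fourier coefficients, used for example in [7], with the dyadic argument of Rademacher and Menshov.

**Theorem 1.** *Let $\alpha,\beta>0$ and the labels be arbitrary. The labels may depend on the frequencies.*

*(a) Let $Z$ be the matrix with rows $z_t^{\mathsf T}$, and let $0<\lambda\le T$. Then*

$$|A|\le \frac{4\|Z\|^2T}{\lambda^2}\log_2^2\frac{4T}{\lambda}.\tag{5}$$

*If the instances are $\Lambda$-bounded and $D\ge T\log T$, then $E\|Z\|^2\le3D\Lambda$.*

*(b) Let the instances be i.i.d. from a law $P$, independently of the frequencies, and let the integral operator of $k$ on $L_2(P)$ have norm at most $\mu$. If $\lambda\ge8\sqrt{T\log(4DT)}$, then*

$$E|A|\le1+4(D\mu+\sqrt D)\,T^2/\lambda^2.$$

*Proof.* (a) Let $d=\lceil\lambda/2\rceil$. Each $G_{t,h}$ moves by at most 1 per round. By (4), every $h\in A$ therefore has $|G_{t,h}|>\lambda/2$ at some multiple $t\le T$ of $d$.

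Consider the intervals $(id2^j,(i+1)d2^j]$ contained in $(0,T]$. They form $L\le\log_2(4T/\lambda)$ levels, indexed by $j\geq 0$, and each level consists of disjoint intervals. For such an interval $I$, the vector $G_I=\sum_{s\in I}\chi_sz_s$ satisfies $\|G_I\|_2^2\le\|Z\|^2|I|$. Every $(0,t]$ with $d\mid t$ is a disjoint union of at most $L$ of these intervals. By Cauchy–Schwarz,

$$|A|\lambda^2/4\le L\sum_I\|G_I\|_2^2\le L^2\|Z\|^2T.$$

For independent positive semidefinite $T\times T$ matrices $X_j$ of norm at most $T$, the matrix Chernoff bound [16, Theorem 5.1.1] gives

$$E\Big\|\sum_j X_j\Big\|\le(e-1)\Big\|\sum_j EX_j\Big\|+T\log T.$$

Apply it to $X_j=[\cos u_j^{\mathsf T}(x_s-x_t)]_{s,t}$. These matrices have mean $K$ and sum $ZZ^{\mathsf T}$, which proves the second claim.

(b) Fix the frequencies and put $\nu=\|E_Pzz^{\mathsf T}\|$. Let $\mathcal V$ be the convex hull of the $4DT$ functions $(t,x)\mapsto\pm\mathbf 1[t\le\tau]\,z_h(x)$, where $\tau\le T$ and $h\le2D$. Define

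$$\Gamma=\sup_{\varphi\in\mathcal V}\sum_t\big(|\varphi(t,x_t)|-E_P|\varphi(t,\cdot)|\big).$$

Symmetrization, contraction and Massart's finite class lemma [2] give $E\Gamma\le2\sqrt{2T\log(4DT)}$. Changing one instance changes $\Gamma$ by at most 1. By the bounded differences inequality, $\Gamma\le\lambda/2$ except with probability $(4DT)^{-2}$. The exceptional event contributes at most 1 to $E|A|$.

Suppose that $\Gamma\le\lambda/2$ and $A\ne\emptyset$. For each $h\in A$, choose a time $\tau_h$ and a sign $\epsilon_h$ with $\epsilon_hG_{\tau_h,h}>\lambda$. The function

$$\varphi(t,x)=\frac1{|A|}\sum_{h\in A}\epsilon_h\mathbf 1[t\le\tau_h]\,z_h(x)$$

lies in $\mathcal V$ and satisfies $E_P\varphi(t,\cdot)^2\le\nu/|A|$. Hence

$$\lambda<\sum_t\chi_t\varphi(t,x_t)\le T\sqrt{\nu/|A|}+\lambda/2,$$

so $|A|\le4\nu T^2/\lambda^2$.

Finally, $\nu$ is the norm of the integral operator with kernel $z(x)^{\mathsf T}z(x')$. This is a sum of $D$ independent operators of Hilbert–Schmidt norm at most 1, whose common mean is the operator of $k$. Therefore $E\nu\le D\mu+\sqrt D$. ∎

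Next we show that the learner pays for gradient steps only on $A$. The idea of restricting this term to the active coordinates comes from [14]. Here we must also control the per-coordinate proximal terms without assuming bounded iterates.

**Lemma 1.** *Let $\kappa=\min\{T/\beta,\ T^2/(2\lambda^2)\}$. For every $v\in\mathbb R^{2D}$,*

$$\sum_t\chi_t(v-w_t)^{\mathsf T}z_t\le\lambda\|v\|_1+\frac{\|v\|_2^2}{\eta}+\eta|A|T+2\kappa e^\kappa(1+\eta|A|)T.$$

*Proof.* Define

$$\Phi_t=\sum_h\frac{w_{t+1,h}^2}{2\eta_{t,h}},\qquad U_t=\sum_h\sigma_{t,h}w_{t,h}^2,\qquad V_t=\frac12\sum_{h\in A}\eta_{t,h}\chi_t^2z_{t,h}^2.$$

The function $S^2/2$ has the 1-Lipschitz derivative $S$. Expanding it at $\tilde\theta_{t,h}$ for $h\in A$ and using (3), we get

$$\Phi_t\le\Phi_{t-1}+U_t/2+\chi_tw_t^{\mathsf T}z_t+V_t.\tag{6}$$

Moreover,

$$\sum_tV_t\le\frac{|A|}2\int_0^T\frac{\alpha\,dq}{\beta+\sqrt q}\le\eta|A|T.$$

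For the comparator, note that $G_{T,h}=\theta_{T,h}-\sum_t\sigma_{t,h}w_{t,h}$, that $|\theta-S(\theta)|\le\lambda$, and that $\sum_t\sigma_{t,h}\le1/\eta$. Applying Young's inequality to $S(\theta_{T,h})v_h$ and to $w_{t,h}v_h$ gives

$$G_T^{\mathsf T}v\le\lambda\|v\|_1+\Phi_T+\|v\|_2^2/\eta+\tfrac12\sum_tU_t.$$

Combining this with the sum of (6) over $t$ proves the lemma with $\sum_tU_t$ in place of the last term.

It remains to bound $\sum_tU_t$. If $w_{t,h}\ne0$, then $\lambda<|G_{s,h}|\le\sqrt{Tq_{t-1,h}}$ for some $s<t$. In that case,

$$\sigma_{t,h}\eta_{t-1,h}=\frac{\sqrt{q_{t,h}}-\sqrt{q_{t-1,h}}}{\beta+\sqrt{q_{t-1,h}}}\le\min\Big\{\frac1\beta,\frac1{2q_{t-1,h}}\Big\}\le\frac\kappa T.$$

Thus $U_t\le2\kappa\Phi_{t-1}/T$. Since $\chi_tw_t^{\mathsf T}z_t\le1$, iterating (6) gives $\Phi_t\le e^\kappa(1+\eta|A|)T$ for every $t$. Summing the bounds on $U_t$ completes the proof. ∎

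**Theorem 2.** *Let $\beta\ge T^2$ and $D\ge R^2T\log T$. The following hold for arbitrary labels and every $f\in\mathcal F(B,R)$, with $\alpha$ depending only on the numerical parameters.*

*(a) For $\Lambda$-bounded instances and each $\lambda\ge0$, a suitable $\alpha$ gives*

$$E\operatorname{Reg}(f)\le C\,\Psi(\lambda)\log T.$$

*(b) For instances as in Theorem 1(b), if also $D\ge\mu^{-2}$, suitable $\alpha$ and $\lambda$ give*

$$E\operatorname{Reg}(f)\le C\big(B\sqrt{T\log(DT)}+\mu^{1/4}\sqrt{BR}\;T^{3/4}\big).$$

*Proof.* Let $v$ consist of the pairs $(a(u_j),b(u_j))/D$. Then

$$E\|v\|_1\le\sqrt2B,\qquad E\|v\|_2^2\le R^2/D,\qquad E|v^{\mathsf T}z_t-f(x_t)|\le R/\sqrt D.$$

Convexity gives $\operatorname{Reg}(f)\le\sum_t\chi_t(f(x_t)-w_t^{\mathsf T}z_t)$. Suppose that $E|A|\le2D\rho$ for every $\alpha$, and choose $\alpha$ so that $D\eta=R/\sqrt{\rho T}$. Since $\kappa\le1/T$, Lemma 1 yields

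$$E\operatorname{Reg}(f)\le C\big(\lambda B+R\sqrt{\rho T}+\sqrt T\big).\tag{7}$$

(a) Note that $\Psi(\lambda)\ge\sqrt T$. Suppose first that the third entry of (1) is the smallest, so that $\lambda\le T$. If $\lambda\le\sqrt{\Lambda T}$, use (7) with $\rho=1$. Otherwise use $\rho=C\Lambda T\lambda^{-2}\log^2T$, which Theorem 1(a) permits.

For the other two entries, take $\alpha$ so small that $\sum_t|w_t^{\mathsf T}z_t|\le1$ on every run. The regret is then at most $1+\min\{T,\sum_t|f(x_t)|\}$. With $\epsilon_t=\operatorname{sgn}f(x_t)$, Cauchy–Schwarz gives $\sum_t|f(x_t)|\le R\sqrt{\epsilon^{\mathsf T}K\epsilon}\le R\sqrt{\Lambda T}$.

(b) Take $\lambda=8\sqrt{T\log(4DT)}+\mu^{1/4}\sqrt{R/B}\;T^{3/4}$. By Theorem 1(b), we may use (7) with $\rho=1/D+4\mu T^2/\lambda^2$. ∎

The condition $\beta\ge T^2$ makes the learning rates nearly constant. On separable data, any $\beta$ works, including the value $\beta=1$ used in [15].

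**Theorem 3.** *For each $B\ge1$ there is a constant $C_B$ with the following property. Let the instances be $\Lambda$-bounded, and let $y_tf(x_t)\ge1$ for all $t$ and some $f\in\mathcal F(B,R)$. Let $\beta>0$, $0<\delta<1$ and $D\ge CR^2\log(T/\delta)$, and set*

$$M=\lceil C_BR\sqrt\Lambda\,\rceil,\qquad\lambda=\frac M{8B},\qquad\alpha=\frac{(\beta+\sqrt M)R}{D\sqrt\Lambda}.$$

*With probability at least $1-\delta$, FFTRL makes fewer than $M$ updates, hence fewer than $M$ mistakes, and $|A|\le C_BD\sqrt\Lambda/R$.*

*Proof.* Define $v$ as in the previous proof, but replace its $j$th pair by zero when $r(u_j)>4R^2$. This changes $Ev^{\mathsf T}z_t$ by at most $1/4$. By the Bernstein and Hoeffding inequalities, with probability at least $1-\delta$ we have, for all $s$ and $t$,

$$y_tv^{\mathsf T}z_t\ge\tfrac12,\qquad\|v\|_1\le2B,\qquad|z_s^{\mathsf T}z_t/D-k(x_s,x_t)|\le1/R.$$

On this event, $\|v\|_2^2\le\|v\|_\infty\|v\|_1\le8BR^2/D$. Also, any $M$ or fewer rows of $Z$ form a matrix of squared norm at most $D(\Lambda+M/R)$.

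Suppose that there are $M$ updates. The other rounds leave the state unchanged, so the first $M$ updates form a run with horizon $M$. For this run, $\eta=R/(D\sqrt\Lambda)$ and $\kappa\le32B^2$. Provided that $C_B\ge1$, inequality (5) gives

$$|A|\le512B^2\log_2^2(32B)\,D\sqrt\Lambda/R.\tag{8}$$

Hence the last two terms in Lemma 1 sum to at most $HM$, where $H$ depends only on $B$. Apply the lemma to $\gamma v$ with $\gamma=4(H+2)$. Every round of the run is an update, so

$$(\gamma/2-1)M\le\gamma M/4+8\gamma^2BR\sqrt\Lambda+HM.$$

This says that $M\le8\gamma^2BR\sqrt\Lambda$, which is false for $C_B\ge9\gamma^2B$.

So there are fewer than $M$ updates. If there are at most $\lambda$, then $A=\emptyset$. Otherwise (5), applied to the updates, gives (8) again. Enlarging $C_B$ if necessary completes the proof. ∎

The proof gives $C_B=e^{O(B^2)}$ in general, and a polynomial in $B$ when $\beta\ge M$.

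## 3 Lower Bounds

### 3.1 Description of the Data

In this section $T$ is sufficiently large, $k$ is a Gaussian kernel on $\mathbb R^{T+1}$, and

$$1\le B\le R\le T,\qquad20\log T\le\Lambda\le T,\qquad D\ge T^3.\tag{9}$$

Our instances have the form $\xi x$ with $x\in\mathbb Z^{T+1}$ and a large spacing $\xi$. The features then depend only on the phases $\phi_j=\xi u_j\bmod2\pi$, whose coordinates we index by $0,\dots,T$. Our comparators have $a=0$, and $b$ is a bounded function of phase coordinate $0$.

As $\xi\to\infty$, the law of the phases tends to the uniform law in total variation. For a fixed sequence and fixed parameters, the learner's loss is a bounded function of the phases. So its expectation converges, as do the comparator's values, $E|b|$ and $Eb^2$. Multiplying $b$ by a factor tending to 1 keeps the comparator in $\mathcal F(B,R)$. The row sums of $K$ tend to the multiplicities of the instances.

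It therefore suffices to work with uniform phases and with *admissible* sequences, in which no instance occurs more than $\Lambda/2$ times. Let $\mathcal R$ be the supremum of the expected regret over such sequences and comparators. By averaging, we may use random sequences that are independent of the phases.

Let $e_0,\dots,e_T$ be the standard basis. We use three kinds of data.

- An *axis instance* is $xe_0$ with $x\in\mathbb Z$. We identify it with $x$.
- A *fresh example* is an unused vector $e_i$, $i\ge1$, with a uniformly random label.
- A *probe* is a fresh example followed by the same instance with the opposite label.

Our comparators vanish at $e_i$ for $i\ge1$. Hence a fresh example has nonnegative expected regret, and we pad all sequences to length $T$ with fresh examples.

Suppose that $m\le T$ axis instances are drawn independently from a law $Q$ with $m\max Q\le\Lambda/20$. With $i=\lceil\Lambda/2\rceil$, they fail to be admissible with probability at most

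$$\binom mi\sum_xQ(x)^i\le\frac{m(\Lambda/20)^{i-1}}{i!}\le T(e/10)^{i-1}\le T^{-8}.\tag{10}$$

**Lemma 2.** *A probe contains an update and has nonnegative regret. If it starts in round $t$, its expected regret given the past is at least $\frac\eta4\,\#\{h:|\theta_{t-1,h}|\ge\lambda+1\}$.*

*Proof.* Let the probe have features $z$ and labels $y,-y$. If its first round is not an update, then $yw_t^{\mathsf T}z\ge1$, so its second round is one.

The regret of the probe is at least $\sum_hyz_h(w_{t+1,h}-w_{t,h})$. Each term is nonnegative by (2), (3) and the monotonicity of $S$. If the first round is an update and $|\theta_{t-1,h}|\ge\lambda+1$, the $h$th term equals $\eta_{t,h}z_h^2\ge\eta z_h^2$. For every $z$, at least one value of $y$ makes the first round an update. Since $z$ is independent of the past and $Ez_h^2=1/2$, the claim follows. ∎

### 3.2 Three Hard Sequences

The first sequence exploits a large penalty. It brings many accumulators close to the threshold and lets none of them cross it. Let $\lambda_1=c_1T/\log T$, where $c_1$ is a small absolute constant fixed in the proof.

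**Lemma 3.** *Let $\sqrt T\le\lambda\le\lambda_1$. There exist a number $\rho\le 1$ with*

$$\rho\ge c\min\{1,\ \Lambda T/(\lambda\log T)^2\}\tag{11}$$

*and an admissible sequence of $m\le T/4$ axis examples with the following properties.*

1. *All weights stay zero, whatever the phases are.*
2. *Each cosine coordinate has $|\theta_{m,h}|\ge\lambda-\sqrt T$ with probability at least $\rho$.*
3. *The regret against some comparator is at least $c\min\{\lambda B,\ R\sqrt{\Lambda T}/\log T,\ T/\log T\}$.*

*Claims 1 and 3 remain true if the learner uses a larger penalty.*

*Proof.* Put

$$J=\lfloor(\lambda_1/\lambda)^2\rfloor,\qquad N=\max\{J,\lceil T/\Lambda\rceil\},\qquad\rho=J/(2\pi N).$$

Then $1\le J\le N\le T$, and (11) holds.

The Rudin–Shapiro signs $\epsilon_j$ satisfy $|\sum_{j=1}^J\epsilon_je^{ij\omega}|\le5\sqrt J$ for all $J$ and $\omega$ [13, Theorem I]. Let $\Delta$ be the trapezoid that equals 1 for $|\omega|\le1/(4N)$, equals 0 for $|\omega|\ge1/(2N)$, and is linear in between. On $[-\pi,\pi]$, define

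$$\psi(\omega)=\sum_{j=1}^J\epsilon_j\big[\Delta(\omega-j/N)+\Delta(\omega+j/N)\big].$$

The bumps do not overlap, so $|\psi|\le1$. For uniform $\omega$,

$$\Pr(|\psi|=1)=\rho,\qquad\rho\le E\psi^2\le E|\psi|=\tfrac32\rho.$$

Integrating by parts twice gives $|\hat\Delta(x)|\le C\min\{1/N,N/x^2\}$. So the Fourier coefficients of $\psi$, which are real and even, satisfy

$$|\hat\psi(x)|\le C\sqrt J\min\{1/N,\ N/x^2\},\qquad1\le W:=\sum_x|\hat\psi(x)|\le C\sqrt J.\tag{12}$$

Draw $m=\lfloor W(\lambda-\sqrt T/4)\rfloor\le C\lambda_1$ independent instances $x_s$ from $Q=|\hat\psi|/W$, and set $y_s=\operatorname{sgn}\hat\psi(x_s)$. Then $Ey_se^{i\omega x_s}=\psi(\omega)/W$. Since $m\max Q\le C\lambda_1/N\le\Lambda/20$, the bound (10) applies.

We claim that, with probability $1-o(1)$, both the real and the imaginary part of

$$\sum_{s\le t}y_se^{i\omega x_s}-\frac{t\,\psi(\omega)}W\tag{13}$$

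are at most $\sqrt T/4$ in absolute value for all $t\le m$ and all $\omega$. For fixed $t$ and $\omega$, Hoeffding's inequality bounds the probability of a deviation $\sqrt T/8$ by $2e^{-T/(128m)}$. This is at most $2T^{-8}$ when $c_1$ is small. Take a union bound over $t$ and $T^6$ equally spaced values of $\omega$. By (12), all $|x_s|$ are at most $T^4$ with probability $1-o(1)$. In that case (13) is $2T^5$-Lipschitz in $\omega$, which proves the claim.

Fix an admissible sequence with this property. Its partial sine and cosine sums never exceed $\lambda$ in absolute value. By induction, every round is an update and every weight stays zero, also under a larger penalty. This is Claim 1. Where $|\psi|=1$, the final cosine sum has absolute value at least $\lambda-\sqrt T/2-1$, which gives Claim 2.

For Claim 3, take $b=\gamma\psi$ with

$$\gamma=\min\Big\{\frac B{2\rho},\ \frac R{\sqrt{2\rho}},\ \frac1{\max|\hat\psi|}\Big\}.$$

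The comparator lies in $\mathcal F(B,R)$, and its values on the axis are $f(x)=\gamma\hat\psi(x)\in[-1,1]$. The regret is therefore

$$\sum_sy_sf(x_s)=\gamma E\Big[\psi(\omega)\sum_sy_s\cos\omega x_s\Big]\ge\gamma\rho\Big(\frac mW-\frac38\sqrt T\Big)\ge\frac{\gamma\rho\lambda}4.$$

By (12), this is at least $c\min\{\lambda B,\ R\lambda\sqrt\rho,\ \lambda\sqrt J\}$. Now use (11), $R\ge B$ and $\lambda\sqrt J\ge\lambda_1/2$. ∎

The second sequence exploits a large learning rate. For $\lambda<\sqrt T$, we put $\rho=1$ and use the empty sequence in place of the one from Lemma 3. Then (11) and Claims 1 and 2 hold trivially.

**Lemma 4.** *If $0\le\lambda\le\lambda_1$, then $\mathcal R\ge cD\eta\rho T$. Moreover, some admissible sequence has $E|A|\ge cD\rho$.*

*Proof.* Present the sequence of Lemma 3, then $\lfloor T/4\rfloor$ fresh examples, and then $\lfloor T/4\rfloor$ probes. Compare with $f=0$. The first two parts have nonnegative expected regret.

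Call a cosine coordinate *good* if $|\theta_{t,h}|\ge\lambda+1$ from the end of the second part to the end of the third. By Lemma 2, it suffices to show that at least $cD\rho$ coordinates are good with probability $1-o(1)$.

The coordinates interact only through the pattern $\chi=(\chi_t)$. Call a pattern *regular* if it satisfies three conditions:

- it equals the labels in the first part;
- it has at least $T/20$ nonzero entries in the second part;
- it has $|\chi_t+\chi_{t+1}|\le1$ on every probe.

Each fresh example is an update with conditional probability at least $1/2$. So the realized pattern is regular with probability $1-o(1)$.

Fix a regular pattern and run (2) with this pattern prescribed. The $D$ cosine coordinates are now independent. Consider one of them, and let $s_t\in\{\pm1\}$ be the sign of $\theta_{t-1}$, with $s_t=1$ at zero. In the second part,

$$|\theta_t|\ge s_t\theta_t\ge|\theta_{t-1}|+s_t\chi_tz_t.$$

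Each $z_t$ here is symmetric and independent of the past. Hence the terms $s_t\chi_tz_t$ with $\chi_t\ne0$ are independent cosines of uniform angles, and they are independent of the first part. By the central limit theorem, their sum exceeds $3\sqrt T$ with probability at least $c$. Together with Claim 2, this shows that the second part ends with $|\theta|\ge\lambda+2\sqrt T$ with probability at least $c\rho$.

The net increments $(\chi_t+\chi_{t+1})z_t$ of the probes are independent and centered, with total variance at most $T/8$. By Kolmogorov's inequality, their partial sums stay in $[-\sqrt T,\sqrt T]$ with probability at least $7/8$. The proximal terms only push $\theta$ away from zero. On both events, induction therefore shows that $\theta$ keeps its sign and that $|\theta|\ge\lambda+\sqrt T-1$ throughout the probes.

Thus each coordinate is good with probability at least $c\rho$. By Chernoff's bound, at least $cD\rho/2$ coordinates are good, except with probability $e^{-cD\rho/8}$. By (9) and (11), $D\rho\ge cT^2/\log^2T$. A union bound over the at most $3^T$ regular patterns finishes the proof. ∎

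The third sequence exploits a small learning rate.

**Lemma 5.** *For every $\lambda\ge0$, we have $\mathcal R+2\ge c\min\{T,\ R\sqrt T,\ R^2/(D\eta)\}$.*

*Proof.* Put

$$N=\max\{T,\lceil R^2\rceil\},\qquad\gamma=R/\sqrt N\le1,\qquad Q(x)=\frac1N\max\Big(1-\frac{|x|}N,0\Big).$$

The function $F(\omega)=\sum_xQ(x)\cos\omega x$ is a multiple of the Fejér kernel, so it is nonnegative, and its mean is $1/N$. Take $b=\gamma NF$. Then $E|b|=\gamma\le B$ and $Eb^2\le\gamma^2N=R^2$. On the axis, $f(x)=\gamma NQ(x)\in[0,1]$, and $E_Qf\ge2\gamma/3$.

Present $\lfloor T/4\rfloor$ probes, ending in round $t_0$. Then present

$$m=\big\lfloor\min\{T/2,\ \gamma N/(15D\eta)\}\big\rfloor$$

independent axis instances from $Q$, all labeled $+1$. The probes have nonnegative regret. The axis rounds have regret at least $Y=\sum_{t_0<t\le t_0+m}(f(x_t)-w_t^{\mathsf T}z_t)$.

By (2) and (3), each round after $t_0$ changes weight $h$ by at most

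$$\eta_{t,h}|\chi_tz_{t,h}|\le\bar\eta_h:=\frac{\alpha}{\beta+\sqrt{\max(1,q_{t_0,h})}}\le\eta\sqrt T.$$

Every probe contains an update, so Hoeffding's inequality gives $q_{t_0,h}\ge T/16$ except with probability $e^{-cT}$. Hence $E\bar\eta_h\le5\eta$. Flipping all probe labels negates $w_{t_0+1}$, so $Ew_{t_0+1}=0$. Both $w_{t_0+1}$ and $\bar\eta$ are independent of the axis phases $\phi_{j,0}$. Since $Q$ is symmetric and $F\ge0$, each axis round satisfies

$$Ew_t^{\mathsf T}z_t=\sum_jE\big[w_{t,2j}F(\phi_{j,0})\big]\le\sum_jE\big[(w_{t_0+1,2j}+m\bar\eta_{2j})F(\phi_{j,0})\big]\le\frac{5D\eta m}N\le\frac\gamma3.$$

Consequently,

$$EY\ge\gamma m/3\ge c\min\{T,\ R\sqrt T,\ R^2/(D\eta)\}-1.$$

It remains to discard the inadmissible sequences. If $m\ge1$, then $D\eta\le N\le T^2$. No round changes a weight by more than $\eta\sqrt T$, so $|Y|\le T^5$. By (10), the inadmissible sequences contribute at most 1 to $EY$. ∎

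### 3.3 Results and Analysis

**Theorem 4.** *Assume (9), with $T$ sufficiently large and $k$ a Gaussian kernel on $\mathbb R^{T+1}$. For all $\alpha,\beta>0$ and $\lambda\ge0$, there are $\Lambda$-bounded instances, fixed labels and $f\in\mathcal F(B,R)$ such that*

$$E\operatorname{Reg}(f)\ge c\,\Psi(\lambda)/\log T.$$

*Proof.* If $\lambda>\lambda_1$, use the sequence of Lemma 3 built for $\lambda_1$. Since $B\ge1$, it gives $\mathcal R\ge c\min\{T,R\sqrt{\Lambda T}\}/\log T$, as required.

Let $\lambda\le\lambda_1$. One of $D\eta\rho T$ and $R^2/(D\eta)$ is at least their geometric mean $R\sqrt{\rho T}$. Lemmas 4 and 5, with (11), therefore give

$$\mathcal R+2\ge c\min\{T,R\sqrt{\rho T}\}\ge\frac c{\log T}\min\Big\{T,\ R\sqrt T\min\big(1,\sqrt{\Lambda T}/\lambda\big)\Big\}.$$

If $\lambda<\sqrt T$, the remaining term $\lambda B$ of (1) is at most $R\sqrt T$, so this bound already covers it. Otherwise Claim 3 of Lemma 3 covers it. Thus $\mathcal R+2\ge c\Psi(\lambda)/\log T$, and the constant 2 is absorbed because $\Psi(\lambda)\ge\sqrt T$. ∎

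Table 1 collects the matching bounds, where $\lambda^*=\Lambda^{1/4}\sqrt{RT/B}$. The sparsity column follows from Theorem 1(a) and Lemma 4. The regret column follows from Theorems 2(a) and 4.

**Table 1.** Worst-case behavior of FFTRL with a tuned learning rate, up to logarithmic factors. We assume (9), $D$ large, $R\ge B\sqrt\Lambda$ and $\lambda\le\lambda_1$. Regrets are capped at $\min\{T,R\sqrt{\Lambda T}\}$.

| Penalty | Fraction of weights ever nonzero | Regret |
|---|---|---|
| $\lambda\le\sqrt{\Lambda T}$ | $1$ | $R\sqrt T$ |
| $\sqrt{\Lambda T}\le\lambda\le\lambda^*$ | $\Lambda T/\lambda^2$ | $RT\sqrt\Lambda/\lambda$ |
| $\lambda=\lambda^*$ | $B\sqrt\Lambda/R$ | $\Lambda^{1/4}\sqrt{BRT}$ |
| $\lambda\ge\lambda^*$ | $\Lambda T/\lambda^2$ | $\lambda B$ |

First, FFTRL can beat learners that use the exact kernel. Present the axis instances $0,\dots,T-1$ with label $+1$. Any kernel expansion over past instances whose coefficients stay bounded predicts $o(1)$ as $\xi\to\infty$. Its regret against the comparator of Lemma 5 is then at least $c\min\{T,R\sqrt T\}$. Here $B=1$ and $\Lambda\le2$, so FFTRL has regret $O(\sqrt{RT}\log T)$.

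The same effect appears in one dimension. Label $x\in\{1,\dots,N\}$ by $(-1)^x$ and use the Gaussian kernel of bandwidth 1, so that $\Lambda\le3$. In increasing order, the kernel perceptron updates in all $N$ rounds, because its prediction is an alternating sum led by the previous label. The function $2\cos(\pi x)e^{-x^2/(2N^2)}$ separates the data with $B=2$ and $R^2=O(N)$. By Theorem 3, in any fixed order and with high probability, FFTRL makes $O(\sqrt N)$ mistakes and ever uses only $O(\sqrt N\log N)$ nonzero weights.

Second, the penalty protects against a bandwidth that is too small. Let the instances be i.i.d. with density at most $P_{\max}$ on $\mathbb R^n$. Let $f\in L_2(\mathbb R^n)$ have spectrum in a ball of radius $\Omega$ about the origin, and use a Gaussian kernel of bandwidth $\varsigma\le1/\Omega$. Then $B$ does not depend on $\varsigma$. The Schur test and Plancherel's theorem allow us to take

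$$\mu=P_{\max}(2\pi\varsigma^2)^{n/2},\qquad R^2=\sqrt e\,(2\pi\varsigma^2)^{-n/2}\|f\|_{L_2}^2$$

for small $\varsigma$. The usual bound $R\sqrt T$ grows like $\varsigma^{-n/2}$, but $\mu R^2$ is constant. So the bound of Theorem 2(b) depends on the bandwidth only through $\log D$.

Finally, the gain has limits. When $\Lambda\ge R^2/B^2$, Theorem 4 shows that no penalty improves on $\min\{T,R\sqrt T\}$ by more than a logarithmic factor. Exponentiated gradient [6], whose weights are dense, has regret $O(B\sqrt{T\log D})$ on an $L_1$ ball of radius $B$. For small $\Lambda$, FFTRL lies at the geometric mean of this rate and the kernel rate, up to logarithms. No setting of its per-coordinate learning rates closes that gap.

## 4 Conclusion

In this paper, we determined how the $L_1$ penalty controls the sparsity and the worst-case regret of FFTRL. The spectrum of the kernel matrix limits how many accumulators can reach the threshold, and the learner pays for gradient steps only on those coordinates. When $R>B\sqrt\Lambda$, this lowers the regret from $R\sqrt T$ to $\Lambda^{1/4}\sqrt{BRT}$, which is tight for the algorithm up to logarithmic factors.

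The guarantees require a large pool of features and parameters tuned with knowledge of $B$, $R$ and $\Lambda$. We have not shown that this mechanism explains the experiments of [15], which use $D=200$. Whether the exponent $3/4$ for i.i.d. instances is optimal remains open.
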